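# Polynomial-Size Quadratic Programs for Adversarial Collective Classification Lose a Nearly Linear Factor in the Budget

Claude

*Autonomous unpublished manuscript*

## *Abstract*

Convex adversarial collective classification trains an associative Markov network on $N$ objects against an adversary who changes up to $D$ binary attributes. It uses a quadratic program whose linear constraints bound the robust loss from above. In this paper, we determine nearly exactly how tight any polynomial-size program of this kind can be in the worst case, for two classes.

For every $\varepsilon>0$, we construct training sets on which every such program assigns loss greater than $N$ to some weights that have zero loss even against $N^{1-\varepsilon}D$ changes. If each link has its own weights, the factor rises to $\Omega(N/\log^{2+\varepsilon}N)$. Conversely, we give a polynomial-size program that overestimates the budget by a factor of at most $O(N/\log N)$. The lower bounds need no complexity assumption. They extend to second-order cone programs and, with one additional link type, to adversaries who delete links.

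# Chapter 1. Introduction

A collective classifier labels linked objects together, so that evidence about one object informs the labels of its neighbors. Associative Markov networks (AMNs) [1] are a standard model for this task. With two classes, their inference problem is a minimum cut, and max-margin learning is a small quadratic program.

However, the objects may be controlled by an adversary, and links then spread the effect of each manipulation. Torkamani and Lowd [2] proposed Convex Adversarial Collective Classification (CACC) to defend against an adversary with a budget of $D$ attribute changes. They relax the adversary's problem to a linear program, take its dual, and insert the result into the learning problem. Related constructions handle feature deletion [3] and attacks on links [4].

A relaxed adversary is at least as strong as the real one, so the resulting defense is valid but may be too conservative. CACC was claimed to be exact for two classes, but a small example in Section 2.1 shows that it is not. One might hope to repair it with more variables and better constraints, or at least to guarantee that the relaxed adversary is no stronger than a real one with a moderately larger budget.

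In this paper, we rule out every such repair of polynomial size. In the worst case the budget must be inflated by a factor of $N^{1-\varepsilon}$, even with $O(N)$ links that share their weights. The program may depend arbitrarily on the training set and need not be efficiently constructible. Giving every object its own budget of $D$ inflates the total by only $N$. Thus no polynomial-size program improves on the exponent obtained by ignoring that the budget is shared. We also show that a logarithmic saving is possible. When each link has its own weights, no saving beyond $O(\log^{2+\varepsilon}N)$ is.

Chapter 2 reviews the model and earlier lower bounds. Chapter 3 states our results with proof sketches, and Chapter 4 discusses them. Appendix A contains the complete proofs.

# Chapter 2. Background

## 2.1 Robust max-margin relational learning

A training set consists of $N$ objects, a set $E$ of links, attributes $\hat{\mathbf x}\in\{0,1\}^{N\times M}$, and labels $\hat{\mathbf y}\in\{1,2\}^N$. For weights $\mathbf w\ge0$, the score of a labeling is

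$$h(\mathbf w,\mathbf x,\mathbf y)=\sum_{i,j}w_j^{y_i}x_{ij}+\sum_{e=\{i,i'\}\in E}w_e^{y_i}\,\mathbf 1[y_i=y_{i'}].$$

In the basic model of [2], link weights are *shared*: all links use the same pair $(w_e^1,w_e^2)$. AMNs also allow several link types, each with its own pair. We call link weights *individual* when every link has its own type.

The *violation* of $(\mathbf x,\mathbf y)$ is $h(\mathbf w,\mathbf x,\mathbf y)-h(\mathbf w,\mathbf x,\hat{\mathbf y})+\Delta(\mathbf y,\hat{\mathbf y})$, where $\Delta$ is Hamming distance. The *robust loss* $L_D(\mathbf w)\ge0$ is the largest violation over all labelings and all binary $\mathbf x$ with $\Delta(\mathbf x,\hat{\mathbf x})\le D$. The learner wishes to minimize $\frac12\|\mathbf w\|^2+C\,L_D(\mathbf w)$. Note that $L_D(\mathbf 0)=N$.

CACC lets the attributes and the label indicators $y_i^k$ be fractional. It replaces each product $x_{ij}y_i^k$ by a variable $z_{ij}^k\le\min(x_{ij},y_i^k)$. Theorem 1 of [2] asserts that this relaxation has an integral optimum.

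To see that it need not, take one object of class 1 with $M\ge2$ attributes, all equal to 1. Let $w_j^1=1$, $w_j^2=0$ and $D=1$. The true loss is zero, even against $M-1$ changes. Yet the fractional point $x_{1j}=y_1^1=z_{1j}^1=1-1/M$ respects the budget and has violation $1/M$. The argument in [2] finds an integral maximizer for each Lagrange multiplier of the budget constraint, but those maximizers need not solve the constrained problem.

## 2.2 Lower bounds for linear programs

Yannakakis [5] related the size of a linear program to nonnegative factorizations of its slack matrix. Braun et al. [6] extended this approach to approximation. Braverman and Moitra [7] then showed that polynomial-size programs for a natural encoding of maximum clique lose a factor of $n^{1-\varepsilon}$. This is the closest analogue of our result. Its objective penalizes pairs of selected vertices, which an associative potential cannot do.

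General lower bounds are also known for constraint satisfaction, for both linear [8, 9] and semidefinite [10] programs. They concern gaps in the objective value. For dense subgraphs, which underlie our construction, random graphs give polynomial gaps against particular hierarchies [11]. In adversarial learning, Salman et al. [12] identify a barrier for one family of neural network relaxations, and Zhou and Vorobeychik [4] bound the additive error of their AMN relaxation.

Our factorization bound follows Razborov's corruption method [13], in the hyperplane form used by Rothvoss [14]. Our test function can also be viewed as a first-order version of the planted-distribution tests of Brown-Cohen and Raghavendra [9].

None of these works limits the budget that an arbitrary program can certify for an AMN.

# Chapter 3. The Budget Ratio of Convex Formulations

Fix a training set and a budget $D$. A *formulation* is a polyhedron $Q$ in the weights $\mathbf w$, a slack variable $\xi$, and any auxiliary variables $\mathbf u$. Its *size* is the number of inequalities. Equations are free, and coefficients are arbitrary real numbers. The learner minimizes $\frac12\|\mathbf w\|^2+C\xi$ over $Q$, so the loss it sees is

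$$U(\mathbf w)=\inf\{\xi:(\mathbf w,\xi,\mathbf u)\in Q\text{ for some }\mathbf u\}.$$

The formulation is *sound* if all its points satisfy $\mathbf w\ge0$ and $\xi\ge L_D(\mathbf w)$. A sound formulation has *budget ratio* $\alpha$ if

$$L_D(\mathbf w)\le U(\mathbf w)\le L_{\alpha D}(\mathbf w)\qquad\text{for all }\mathbf w\ge0.$$

CACC is sound, but the example in Section 2.1 shows that its ratio is not bounded by any function of $N$. We begin with what can be achieved.

*Theorem* 1. For every two-class training set, with shared or individual link weights, and all integers $D\ge1$ and $1\le B\le N$, there is a sound formulation of size $O(8^B(NM+|E|))$ with budget ratio $4N/B$. There is also one of size $O((N+1)^D(NM+|E|))$ with ratio 1.

*Proof Sketch.* An adversary with a separate budget for each object can be represented exactly. We divide the objects into $B$ blocks and enumerate the approximate spending in each block. Every object then receives the whole allowance of its block. Such partitions are familiar from approximation algorithms for independent sets [15]. □

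Taking $B=\lceil\log_2N\rceil$ gives polynomial size and ratio $O(N/\log N)$. Our main result shows that the exponent of $N$ is optimal.

*Theorem* 2. For every $\varepsilon\in(0,1)$ there is $\eta>0$ such that the following holds for all sufficiently large $N$ and all integers $D$ with $1/\eta\le D\le N^\eta$. There is a training set with $N$ objects, $O(N/\varepsilon)$ links with shared weights, and $O(N^4)$ attributes, on which every sound formulation of size at most $N^{D^\eta}$ has weights $\mathbf w\ge0$ with

$$L_{N^{1-\varepsilon}D}(\mathbf w)=0\qquad\text{and}\qquad U(\mathbf w)>N.$$

*Proof Sketch.* The objects are the cells and axis-parallel lines of an $r$-dimensional grid. The weights encode a sparse random set $G$ of cells. Mislabeling a line costs one attribute change and a fixed amount of score. The adversary gains score for each cell of $G$ whose $r$ lines are all mislabeled.

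A profitable attack must contain a large dense subgraph in each of many two-dimensional slices. These sizes multiply across dimensions, so the attack needs $N^{1-O(1/r)}$ lines.

On the other hand, a sound formulation must exclude the attack on each small box $Z$, whose slack is essentially $\rho-|G\cap Z|$ for a fixed $\rho$. A small formulation would write this slack as a short sum of nonnegative products $a(G)b(Z)$. Adding one cell of $Z$ to $G$ lowers the slack by one, and we show that no short sum is that sensitive. □

With individual link weights, the two bounds agree up to a factor of $\log^{1+\varepsilon}N$.

*Theorem* 3. For every $\varepsilon\in(0,1)$ there is $\eta>0$ such that the following holds for all sufficiently large $N$ and all integers $1\le A\le N^\eta$. There is a training set with $N$ objects, individual link weights and $O(N^4)$ attributes, and a budget $D$, for which every sound formulation of size at most $N^A$ has weights $\mathbf w\ge0$ with

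$$L_{\alpha D}(\mathbf w)=0\quad\text{and}\quad U(\mathbf w)>N,\qquad\text{where }\alpha=\frac{\eta N}{A^6(\ln N)^{2+\varepsilon}}.$$

*Proof Sketch.* We take $r=2$ and represent cells by links instead of objects. A finer analysis of random boxes lets both the degree of $G$ and the side of the box be logarithmic for fixed $A$. □

One might hope that a formulation fails only on weights that the learner does not need. However, further training data can force the learner to use such weights. As in an extension suggested in [2], we confine the adversary to part of the data.

*Corollary* 4. For each formulation in Theorem 2, there is a second, unattacked training graph with the following properties. It has $O(N^2)$ objects, contains both classes, and uses the same attributes. If $L'$ is its ordinary AMN loss, then some $\mathbf w\ge0$ satisfies $L_{N^{1-\varepsilon}D}(\mathbf w)=L'(\mathbf w)=0$, but no $\mathbf w$ satisfies $U(\mathbf w)=L'(\mathbf w)=0$.

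The lower bounds also survive two changes to the setting.

*Corollary* 5. Theorems 2 and 3 remain true in each of the following cases.

(a) Formulations may contain second-order cone constraints, each counted by its dimension.

(b) The adversary deletes links instead of changing attributes. In Theorem 2, the training set then has two link types.

Part (a) includes convex quadratic constraints. Part (b) gives a precise form, for deletions, to the expectation in [2] that link manipulation would resist a convex treatment.

Our lower bounds concern programs that bound the loss as a function of the weights, as those of [1–4] do. Some such condition is needed, because a program tailored to one training set could simply store its optimal weights. The bounds do not cover arbitrary algorithms or general semidefinite programs.

# Chapter 4. Results and Conclusion

## 4.1 Results and Discussion

Table 4.1 compares the upper and lower bounds.

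TABLE 4.1: Worst-case guarantees of sound formulations for two classes.

| Quantity | Achievable | Necessary |
|---|---|---|
| Ratio at polynomial size, shared link weights | $O(N/\log N)$ | $N^{1-\varepsilon}$ |
| Ratio at polynomial size, individual link weights | $O(N/\log N)$ | $\Omega(N/\log^{2+\varepsilon}N)$ |
| Size for ratio $N^{1-\varepsilon}$, with $1/\eta\le D\le N^\eta$ | $(N+1)^D\,\mathrm{poly}(N,M)$ | $N^{D^\eta}$ |

The last row shows a sharp change. A constant budget has an exact formulation of polynomial size. Once the budget grows with $N$, however slowly, polynomial size cannot guarantee even the ratio $N^{1-\varepsilon}$. For $D=\lfloor N^\eta\rfloor$, that ratio requires size $\exp(N^{\Omega(1)})$.

These are worst-case statements about constructed data, and they are consistent with the good empirical performance reported for CACC.

## 4.2 Conclusion

Associative inference has a small exact formulation, and so does an adversary with a separate budget for each object. We have shown that sharing one budget among the objects changes this: the best worst-case budget ratio at polynomial size is $N^{1-o(1)}$. It remains open whether semidefinite programs can lower the exponent, and which power of $\log N$ is correct for individual link weights.

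# Appendix A. Proofs of theorems

## A.1 The upper bound

*Proof of Theorem 1.* For a vector $\mathbf d$ of nonnegative integers, let $L^{\mathbf d}$ be the loss when at most $d_i$ attributes of object $i$ may change. Let $\bar y_i$ be the wrong label of object $i$, and put $\pi_{ij}=w_j^{\bar y_i}-w_j^{\hat y_i}$. The attributes of an object affect the violation only if it is mislabeled. Its largest contribution, apart from links, is then

$$\phi_i(\mathbf w)=1+\sum_j\pi_{ij}\hat x_{ij}+\min_{\lambda\ge0}\Big(d_i\lambda+\sum_j\max\{0,(1-2\hat x_{ij})\pi_{ij}-\lambda\}\Big).$$

The minimum is the usual dual expression for the best total of at most $d_i$ gains [3]. Hence $\tau_i\ge\phi_i(\mathbf w)$ can be expressed with $O(M)$ inequalities.

Maximizing the sum of $\tau_i$ over mislabeled objects, plus the link terms, is a two-class AMN inference problem. Its linear relaxation is exact [1]: rounding all fractional class-1 indicators at one uniform threshold preserves the optimal value in expectation. The relaxed region does not depend on $(\mathbf w,\boldsymbol\tau)$. The objective is linear in $(\mathbf w,\boldsymbol\tau)$ and nondecreasing in $\boldsymbol\tau$. By duality, $\xi\ge L^{\mathbf d}(\mathbf w)$ can therefore be expressed with $O(NM+|E|)$ inequalities.

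Imposing this for every $\mathbf d$ with $\sum_id_i\le D$ gives the exact formulation.

For the other formulation, form $B$ blocks of at most $2N/B$ objects. Consider the $\binom{3B}{B}\le8^B$ nonnegative integer vectors $(n_1,\dots,n_B)$ with sum at most $2B$. For each, impose $\xi\ge L^{\mathbf d}(\mathbf w)$, where $d_i=\lfloor n_bD/B\rfloor$ for objects in block $b$.

An attack that spends $D_b$ in block $b$ is covered by $n_b=\lceil D_bB/D\rceil$, so the formulation is sound. Every vector used has $\sum_id_i\le(2N/B)\cdot2D$, which gives the ratio. □

## A.2 Four lemmas

We call the elements of $[n]^r$ *cells*. Given $k\le n$, let $q=\lfloor n/k\rfloor\ge n/(2k)$, and fix $k$ disjoint intervals of length $q$ on each axis. A *box* is a product $Z=T_1\times\dots\times T_r$ in which each factor contains exactly one value from each interval and nothing else. A uniform box is thus given by $rk$ independent choices, and it has $k^r$ cells.

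A *$\kappa$-tilt* is a distribution that gives each box at most $\mathrm e^\kappa$ times its uniform probability. For a given tilt, let $\beta_v$ be the probability that $v\in Z$, and write $\beta(H)=\sum_{v\in H}\beta_v$. A *nonnegative product* is a function $a(G)b(Z)$ with $a,b\ge0$.

*Lemma* 1. Let $G$ contain each cell independently with probability $p\le1/4$. Let $\mathcal G$ be a family closed under taking subsets, with $\Pr[G\in\mathcal G]\ge1/2$. Suppose that

$$F(G,Z):=\rho-|G\cap Z|\ge1$$

for all $G\in\mathcal G$ and all boxes $Z$. Suppose also that every $\kappa$-tilt has a set $H$ of cells with

$$\beta(H)\le\frac{k^r}{16\rho},\qquad\sum_{v\notin H}\beta_v^2\le\frac{p\,k^{2r}}{512\rho^2\kappa}.\tag{A.1}$$

Then any sum $\tilde F$ of nonnegative products that is within $1/100$ of $F$, for all $G\in\mathcal G$ and all $Z$, has at least $\mathrm e^\kappa/(10\rho)$ terms.

*Proof.* Set $F$ and all factors $a(G)$ to zero outside $\mathcal G$. Draw $Z$ uniformly and independently of $G$, and define

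$$W=\frac1{k^r}\sum_{v\in Z}\Big(1-\frac{\mathbf 1[v\in G]}p\Big).$$

Then $W\le1$ and $\mathbb E|W|\le2$. If $v$ is a uniform cell of $Z$, then

$$\mathbb E[WF]=\mathbb E\big[F(G,Z)-F(G\cup\{v\},Z)\big].$$

The difference is nonnegative because $\mathcal G$ is closed under subsets. It is at least 1 when $G\in\mathcal G$ and $v\notin G$. Hence $\mathbb E[WF]\ge1/2-p\ge1/4$, and so $\mathbb E[W\tilde F]\ge0.23$.

Write each nonzero term of $\tilde F$ as $\gamma\,a(G)b(Z)$ with $\max a=\max b=1$, so that $\gamma\le1.01\rho$. If $\mathbb Ea$ or $\mathbb Eb$ is below $\mathrm e^{-\kappa}$, then $\mathbb E[Wab]\le\mathrm e^{-\kappa}$.

Otherwise, weighting boxes by $b$ gives a $\kappa$-tilt. Take its set $H$, and put

$$X=\sum_{v\notin H}\beta_v\Big(1-\frac{\mathbf 1[v\in G]}p\Big),\qquad\sigma^2=\sum_{v\notin H}\beta_v^2.$$

Since $\mathrm e^{-u}\le1-u+u^2/2$ for $u\ge0$, independence gives $\mathbb E\,\mathrm e^{\lambda X}\le\exp(\lambda^2\sigma^2/(2p))$ for $\lambda>0$. Let $\mathbb E_a$ denote expectation with $G$ weighted by $a$, a weighting of density at most $\mathrm e^\kappa$. By Jensen's inequality,

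$$\mathbb E_aX\le\inf_{\lambda>0}\frac{\kappa+\lambda^2\sigma^2/(2p)}\lambda=\sqrt{2\kappa\sigma^2/p}\le\frac{k^r}{16\rho}.$$

Consequently,

$$\mathbb E[Wab]\le\mathbb E[ab]\,\frac{\beta(H)+\mathbb E_aX}{k^r}\le\frac{\mathbb E[ab]}{8\rho}.$$

If there are $m'$ terms, summing gives $0.23\le1.01/8+1.01\,m'\rho\,\mathrm e^{-\kappa}$. The claim follows. □

To verify (A.1), we will use the following observation. Given a tilt, call a value on an axis *$K$-heavy* if the tilt selects it with probability greater than $K/q$. Each interval has fewer than $q/K$ such values. If $Y$ counts the selected $K$-heavy values on all axes, then under the uniform distribution

$$\Pr[Y\ge s]\le\binom{rk}sK^{-s}.\tag{A.2}$$

Next, view a subset of $[n]^2$ as a bipartite graph on its rows and columns. Call it *$(R_0,t)$-sparse* if, for $1\le j\le R_0$, any $j$ vertices span fewer than $tj$ edges. The following estimate is standard.

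*Lemma* 2. Let $t\ge2$ be an integer, and suppose that $\theta=\Lambda^t(R_0/n)^{t-1}<1$. A random subset of $[n]^2$ with cell probability $\Lambda/n$ fails to be $(R_0,t)$-sparse with probability at most $\theta/(1-\theta)$.

*Proof.* Any $j$ vertices span at most $j^2/4$ cells. The probability of failure at size $j\le R_0$ is therefore at most

$$\Big(\frac{2\mathrm en}j\Big)^j\Big(\frac{\mathrm ej\Lambda}{4tn}\Big)^{tj}=\Big[2\mathrm e\Big(\frac{\mathrm e}{4t}\Big)^t\Lambda^t\Big(\frac jn\Big)^{t-1}\Big]^j\le\theta^j.$$

Now sum over $j\ge1$. □

A *line* of $[n]^r$ is obtained by fixing all coordinates but one, and a *slice* by fixing all but two. A set of lines *encloses* a cell if it contains all $r$ lines through that cell. The next argument parallels the minimum-distance bound for product codes [16].

*Lemma* 3. Suppose that every slice of $G\subseteq[n]^r$ is $(R_0,t)$-sparse, where $r\ge2$. Then any set $\mathcal L$ of at most $(R_0/2)^{r-1}$ lines encloses at most $2t|\mathcal L|$ cells of $G$.

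*Proof.* Suppose that $\mathcal L$ encloses more. Repeatedly discard a line that contains at most $2t$ of the remaining enclosed cells of $G$, together with those cells. A nonempty set $G'$ survives. Every line meeting $G'$ belongs to $\mathcal L$ and contains more than $2t$ cells of $G'$.

Consider a slice meeting $G'$. By symmetry, suppose that $G'$ occupies $j$ of its rows and at least $j$ of its columns. These rows and any $j$ occupied columns span more than $2tj$ cells, so $2j>R_0$. Thus both free coordinates of the slice take more than $R_0/2$ values on $G'$.

Now fix coordinates $\ell+1,\dots,r$ so that the resulting subgrid meets $G'$. We claim that at least $(R_0/2)^{\ell-1}$ of its lines in direction 1 meet $G'$, with strict inequality for $\ell\ge2$. This is clear for $\ell=1$.

For $\ell\ge2$, take a cell of $G'$ in the subgrid. The slice through it in directions $1$ and $\ell$ shows that coordinate $\ell$ takes more than $R_0/2$ values. Applying the induction hypothesis to each value gives disjoint sets of lines, which proves the claim. The case $\ell=r$ contradicts the bound on $|\mathcal L|$. □

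The last lemma turns set functions into AMN weights. Fix a graph on $N$ vertices, some of which are designated as *guarded*. Suppose that each $G\in\mathcal G$ specifies integer costs $1\le c_i\le N$ and link rewards $g_e\in\{0,1\}$. Write

$$f_G(S)=\sum_{i\in S}c_i-\sum_{e\subseteq S}g_e.$$

*Lemma* 4. Let $D\le R\le N$, and assume the following.

(i) For all $G\in\mathcal G$, every nonempty set $S$ with at most $R$ guarded vertices has $f_G(S)\ge1$.

(ii) Each box $Z$ has a nonempty set $S_Z$ with at most $D$ guarded vertices such that $f_G(S_Z)+1=F(G,Z)$ for all $G\in\mathcal G$.

Then there is a training set on this graph with $3N^4+1$ attributes, together with weights $\mathbf w_G\ge0$ satisfying $L_R(\mathbf w_G)=0$. If a sound formulation of size at most $m$ has $U(\mathbf w_G)\le N$ for all $G\in\mathcal G$, then $F$ is a sum of at most $m+2$ nonnegative products. If all rewards are 1, the link weights are shared.

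*Proof.* Label every object with class 1. Give each object $P=3N^3$ *private* attributes, equal to 1 on that object and 0 elsewhere. Add one *guard* attribute, equal to 1 exactly on the guarded objects.

Let $J=3N$ and $\Gamma=3N^3$, and define $\mathbf w_G$ as follows.

- Each private attribute of object $i$ has class-1 weight $(Jc_i-1)/P<1/N$.
- The guard attribute has class-1 weight $\Gamma$.
- All class-2 attribute weights are zero.
- Each link has $w_e^1=0$ and $w_e^2=Jg_e$.

Consider an attack with at most $R$ changes and a nonempty mislabeled set $S$. Its violation is

$$|S|+J\sum_{e\subseteq S}g_e-\sum_{i\in S}\sum_jw_j^1x_{ij}.$$

If an object of $S$ still has the guard attribute, this is at most $N+J\binom N2-\Gamma\le0$. Otherwise $S$ has at most $R$ guarded objects. Switching attributes on cannot increase the violation, and the deleted private attributes have total weight below 1. By (i), the violation is then at most $2|S|+1-Jf_G(S)\le0$. Hence $L_R(\mathbf w_G)=0$.

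For a box $Z$, consider the attack that deletes the guard attributes in $S_Z$ and mislabels $S_Z$. It makes at most $D$ changes. Its violation $V_Z(\mathbf w)$ is affine in $\mathbf w$, and

$$V_Z(\mathbf w_G)=2|S_Z|-Jf_G(S_Z).$$

By soundness, $\xi-V_Z(\mathbf w)\ge0$ on $Q$. Let $\psi_1,\dots,\psi_m\ge0$ be the slacks of the inequalities of $Q$. Since $Q$ is nonempty, Farkas' lemma gives numbers $b_\ell(Z)\ge0$ such that, throughout $Q$,

$$\xi-V_Z(\mathbf w)=b_0(Z)+\sum_{\ell=1}^mb_\ell(Z)\,\psi_\ell(\mathbf w,\xi,\mathbf u).\tag{A.3}$$

For each $G$, choose a point $(\mathbf w_G,\xi_G,\mathbf u_G)\in Q$ with $\xi_G\le J$. Then

$$JF(G,Z)=\big(\xi_G-V_Z(\mathbf w_G)\big)+2|S_Z|+(J-\xi_G).$$

Substituting (A.3) and combining $2|S_Z|$ with $b_0(Z)$ gives $m+2$ nonnegative products. □

Conditions (i) and (ii) also imply the hypothesis $F\ge1$ of Lemma 1.

## A.3 The lower bounds

In both proofs, $m$ denotes the size limit in the theorem. Implicit constants depend only on $\varepsilon$. We first take $\eta$ small in terms of $\varepsilon$, and then take $N$ large. We will check the hypotheses of Lemmas 1 and 4, along with

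$$\mathrm e^\kappa/(10\rho)>(mN)^4.\tag{A.4}$$

It follows that some $\mathbf w_G$ has $L_R(\mathbf w_G)=0$ and $U(\mathbf w_G)>N$. The extra room in (A.4) is used in the corollaries.

*Proof of Theorem 2.* Let $r=\lceil4/\varepsilon\rceil$, $\delta=\varepsilon/12$ and $t=\lceil r/\delta\rceil$. Let $n$ be the largest integer with $n^r+rn^{r-1}<N$, and put

$$p=n^{\delta-1},\qquad R_0=n^{1-3\delta},\qquad R=(R_0/2)^{r-1},\qquad k=\big\lfloor(D/r)^{1/(r-1)}\big\rfloor.$$

Then $R=\Omega(N^{1-\varepsilon/2})$, so $N^{1-\varepsilon}D\le R\le N$.

Let $\mathcal G$ consist of the sets whose slices are all $(R_0,t)$-sparse. This family is closed under subsets. In Lemma 2 we have $\theta=n^{\delta(3-2t)}\le n^{-r}$. There are $\binom r2n^{r-2}$ slices, so $\Pr[G\in\mathcal G]\ge1/2$.

*The network.* Create an object for each cell and each line, and link each cell to its $r$ lines. Add isolated objects of cost 1 to reach $N$ objects. All rewards are 1. The guarded objects are the lines, and each costs $2t+1$. A cell costs $r-1$ if it is in $G$, and $r$ otherwise.

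Let $\mathcal L$ be the set of lines in $S$. A cell of $S$, counted with its links, contributes $-1$ to $f_G(S)$ if it is in $G$ and is enclosed by $\mathcal L$. Otherwise it contributes at least 0. For $1\le|\mathcal L|\le R$, Lemma 3 gives $f_G(S)\ge|\mathcal L|\ge1$. If $\mathcal L$ is empty, then $f_G(S)\ge|S|$. This proves (i).

Let $S_Z$ consist of the cells of $Z$ and the $rk^{r-1}\le D$ lines that meet $Z$. Then (ii) holds with

$$\rho=(2t+1)rk^{r-1}+1\le3trk^{r-1}.$$

*The tilts.* Put

$$s=\big\lfloor(k/(96tr))^{1/r}\big\rfloor,\qquad\kappa=\frac{\delta s}6\ln n,\qquad K=n^{\delta/2}.$$

Since $1/\eta\le D\le N^\eta$, we may assume that

$$s\ge1,\qquad\max(rk,k^r)\le n^{\delta/6},\qquad1024\,k\rho^2\kappa\le n^{\delta/2}.$$

Given a $\kappa$-tilt, let $H$ contain the cells whose coordinates are all $K$-heavy. By (A.2), the event $Y\ge s$ has uniform probability at most $n^{-\delta s/3}=\mathrm e^{-2\kappa}$. Its tilted probability is thus at most $\mathrm e^{-\kappa}\le k^{-r}$. Outside this event, $|Z\cap H|\le s^r$. Therefore

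$$\beta(H)\le s^r+1\le\frac k{48tr}\le\frac{k^r}{16\rho}.$$

Every cell outside $H$ satisfies

$$\beta_v\le K/q\le2kp\,n^{-\delta/2}\le\frac p{512\rho^2\kappa}.$$

Since $\sum_v\beta_v=k^r$, the second part of (A.1) follows.

Finally, $s=\Omega(D^{1/r^2})$ and $\ln n=\Omega(\ln N)$. For small $\eta$ and $D\ge1/\eta$, this gives $\kappa\ge10D^\eta\ln N$. Since $10\rho\le N$, (A.4) holds. □

*Proof of Theorem 3.* Take $r=2$, $n=\lfloor(N-1)/2\rfloor$ and $t=\lceil3/\varepsilon\rceil+1$. Set

$$\kappa=10A\ln N,\quad s=80A,\quad s'=\lceil2\kappa\rceil,\quad k=96tss',\quad K=2\mathrm e^2k/s',$$

$$\Lambda=27648\,t^2sK\kappa,\quad p=\Lambda/n,\quad R=\frac n{3\Lambda^{t/(t-1)}},\quad D=2k.$$

Then $k=O(A^2\ln N)$ and $\Lambda=O(A^3\ln N)$. For small $\eta$, we have $R/D\ge\alpha\ge1$, $p\le1/4$ and $k^2q^{-1/2}\le N^{-1/4}$.

Let $\mathcal G$ consist of the $(R,t)$-sparse sets. Lemma 2 applies with $\theta=3^{1-t}\le1/3$, so $\Pr[G\in\mathcal G]\ge1/2$.

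*The network.* Use the complete bipartite graph on the $n$ rows and $n$ columns. These objects are all guarded and cost $t$. The remaining objects are isolated and cost 1. A link has reward 1 exactly when its cell is in $G$. Sparsity gives (i). Taking $S_Z$ to be the $2k$ rows and columns of $Z$ gives (ii), with $\rho=2tk+1\le3tk$.

*The tilts.* Given a $\kappa$-tilt, define

$$H'=\{v:\beta_v>q^{-3/2}\},\qquad H=\{v:\beta_v>K/q\}\subseteq H'.$$

The $q^2$ cells determined by a row interval and a column interval have total $\beta$-mass 1. Hence at most a fraction $q^{-1/2}$ of them lie in $H'$. A matching in $Z$ uses disjoint pairs of intervals, whose choices are independent under the uniform distribution. The uniform probability that $Z\cap H'$ contains a matching of size $s$ is therefore at most

$$(k^2q^{-1/2})^s\le N^{-s/4}=\mathrm e^{-2\kappa}.$$

By (A.2), the uniform probability that $Y\ge s'$ is at most $(2\mathrm ek/(s'K))^{s'}\le\mathrm e^{-2\kappa}$. Under the tilt, the union of these two events has probability at most $2\mathrm e^{-\kappa}\le k^{-2}$.

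When neither event occurs, König's theorem covers $Z\cap H'$ with fewer than $s$ rows and columns. Each contains at most $k$ cells of $Z$. Each also contains fewer than $s'$ cells of $Z\cap H$, because both coordinates of a cell in $H$ are $K$-heavy. It follows that

$$\beta(H')\le sk+1\le2sk,\qquad\beta(H)\le ss'+1\le\frac k{48t}\le\frac{k^2}{16\rho}.$$

Moreover,

$$\sum_{v\notin H}\beta_v^2\le\frac{2skK}q+\frac{k^2}{q^{3/2}}\le\frac{6sKk^2}n=\frac{p\,k^2}{4608\,t^2\kappa}\le\frac{p\,k^4}{512\rho^2\kappa}.$$

This proves (A.1). Since $\mathrm e^\kappa=N^{10A}$, $m=N^A$ and $10\rho\le N$, (A.4) holds as well. □

## A.4 The corollaries

*Proof of Corollary 4.* For each $G\in\mathcal G$, build a second graph from the following parts. Attributes that are not mentioned are zero.

- There is a cycle of $N$ class-2 objects.
- For each original object $i$, a class-2 object $o_i$ has the private attributes of $i$. It is linked to $c_i$ objects of the cycle.
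- A class-2 object $o$ is linked to one object of the cycle and to $N^2$ class-1 objects. Each of the latter has the guard attribute.

Let $L'_G$ be its loss. To see that $L'_G(\mathbf w_G)=0$, assign to each $o_i$, and to $o$, its links to the cycle. Assign to each cycle object the link to its successor. Mislabeling a class-2 object loses $J$ on each assigned link. Thus a mislabeled $o_i$ contributes $1+(Jc_i-1)-Jc_i=0$ to the violation, and any other mislabeled class-2 object contributes $1-J$. A mislabeled class-1 object contributes at most $1+J-\Gamma\le0$. All remaining link terms are nonpositive.

Suppose that for every $G$, some $\mathbf w$ has $U(\mathbf w)=L'_G(\mathbf w)=0$. Let $\mu_i$ be the sum of $w_j^1-w_j^2$ over the private attributes of $i$. Mislabeling $o_i$ alone, or $o$ alone, shows that

$$\mu_i\le c_iw_e^2,\qquad w_e^2\ge N^2w_e^1+1.$$

Let $\nu_Z\le N^2$ count the original links that touch $S_Z$. Expanding $V_Z(\mathbf w)$ gives

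$$w_e^2F(G,Z)=-V_Z(\mathbf w)+|S_Z|+\sum_i\mathbf 1[i\in S_Z](c_iw_e^2-\mu_i)+(w_e^2-N^2w_e^1)+w_e^1(N^2-\nu_Z).$$

Apply (A.3) with $\xi=0$, and divide by $w_e^2>0$, which depends only on $G$. This writes $F$ as a sum of at most $m+N+3$ nonnegative products, contradicting Lemma 1 and (A.4). Hence some $G$ gives the required graph. □

*Proof of Corollary 5(a).* A second-order cone of dimension $d$ can be expressed using at most $d$ cones of dimension three [17]. Each of these is linearly isomorphic to the cone of $2\times2$ positive semidefinite matrices. We may therefore assume that $Q$ has at most $m$ constraints, each linear or of this matrix form.

If one of the matrices is singular throughout $Q$, convexity confines it to a single ray. We replace that constraint by equations and one inequality. By averaging points of $Q$, we then find a point at which all remaining matrices are positive definite. Conic duality now gives (A.3), with some products replaced by inner products of positive semidefinite matrices.

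As in Lemma 4, if $U(\mathbf w_G)\le N$ for all $G$, then $F$ is a sum of at most $m+2$ nonnegative terms. At most $m$ of them have the form $\langle\Phi(G),\Psi(Z)\rangle$, and the others are products. Each term is at most $\rho$.

We use the rescaling theorem of Briët, Dadush and Pokutta [18]. It states that if a matrix with entries in $[0,\rho]$ has a positive semidefinite factorization of order $d$, then it has one of the same order whose factors have operator norm at most $\sqrt{d\rho}$. Apply it to each matrix term, with $d=2$.

Now round both eigenvectors of $\Phi(G)$ to the nearest of $\nu=\lceil2000m\rho\rceil$ equally spaced directions $\omega$. The term changes by at most $4\pi\rho/\nu$. It becomes a sum of $\nu$ nonnegative products $a_\omega(G)\cdot\omega^{\mathsf T}\Psi(Z)\,\omega$. We obtain at most $m\nu+2\le(mN)^4$ products whose sum is within $1/100$ of $F$. This contradicts Lemma 1 and (A.4). □

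*Proof of Corollary 5(b).* Both constructions contain an isolated object. Make it an *anchor*, and give the guard attribute to it alone. Join it to each guarded object by a link of a new type, to which $\mathbf w_G$ assigns class-1 weight $\Gamma$ and class-2 weight 0.

Under $\mathbf w_G$, deleting an original link never increases a violation. A mislabeled set pays at least $\Gamma$ if it contains the anchor or touches a surviving new link, so its violation is nonpositive. After at most $R$ deletions, every other nonempty set $S$ has at most $R$ guarded objects. Its violation is at most $2|S|-Jf_G(S)\le0$.

Deleting the new links at $S_Z$ takes at most $D$ deletions and gives the same value $V_Z(\mathbf w_G)$ as before. Lemma 4 therefore holds for this adversary, and the rest of both proofs is unchanged. □
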